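# The Price of a Single Encoder in Preference-Order-Preserving Task Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference-order-preserving task embedding ranks the optimal policies of other tasks by task similarity. Xu and Zhu (2025) use separate reward and policy encoders for this purpose, because a symmetric similarity can fail. We ask how much is lost by using one encoder in a given environment. For tasks with shared dynamics and $n\ge3$ reward features, we determine the loss up to an absolute constant: it is the largest asymmetry of normalized regret between two tasks. One explicit reward distance is within an absolute constant of the best symmetric similarity in every such environment. A linear encoder with cosine similarity loses a further factor of at most $O(\log n)$, and this is sharp. The loss vanishes exactly when the achievable feature expectations form an ellipsoid. No smoothness is assumed, so the results cover finite MDPs.

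## 1. Introduction

In meta-reinforcement learning from human feedback, an agent identifies a new task from a few comparisons of behaviors. The POEM framework (Xu & Zhu, 2025) uses an embedding in which a task prefers the optimal policies of the tasks most similar to it. The simplest design has one encoder and takes inner products. Proposition 1 of Xu and Zhu shows that this design can be impossible. They therefore use two encoders, and their ablation supports this choice.

That proposition rests on an exact tie between two rewards with the same optimal policy. It does not say which environments are affected, or whether a single encoder must make errors of any appreciable size. We call the size of the unavoidable error the *price of symmetry*, and we determine it.

*Table 1. Best achievable tolerance for $n\ge3$, with absolute constants. The quantities are defined in Sections 2 and 3.*

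| Similarity | Tolerance |
|---|---|
| Two encoders | $0$ |
| One arbitrary encoder | $\varepsilon^*=\Theta(\alpha)=\Theta(\delta)$ |
| Range similarity | $\Theta(\varepsilon^*)$ |
| One linear encoder with cosine | $\Theta(\Delta)=O(\varepsilon^*\log n)$, sharp |

**Main contribution.** (i) We determine the price of symmetry up to an absolute constant and give an explicit similarity that attains it (Theorem 2). (ii) We find the sharp additional cost of a linear encoder (Theorem 3). (iii) We identify the environments of price zero (Theorem 1) and the least price possible with a given number of optimal policies (Corollary 1).

**Related works.** Appendix A discusses earlier work and the sources of the techniques.

## 2. Problem Statement

**Tasks.** The tasks share the dynamics, initial distribution and discount factor $\gamma$ of an MDP. A task is a nonzero $w\in\mathbb R^n$, taken up to positive scaling, with reward $\langle w,\phi(s,a)\rangle$. Let $K$ be the set of vectors $\mathbb E_\pi\sum_t\gamma^t\phi(s_t,a_t)$ achieved by policies and their mixtures.

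We assume that $K$ is a convex body, that is, compact and convex with nonempty interior. Finite MDPs give polytopes. Every convex body arises from a one-state MDP with a suitable action set. The optimal return and the range of returns are
$$h(w)=\max_{x\in K}\langle w,x\rangle,\qquad \omega(w)=h(w)+h(-w).$$

A task is *regular* if its maximizer $x(w)\in K$ is unique. Almost every task is regular, and then $x(w)=\nabla h(w)$. We compare only regular tasks, so our lower bounds hold under every tie-breaking rule. The return and the normalized regret of the optimal policy of $u$ on task $w$ are
$$J(w,u)=\langle w,x(u)\rangle,\qquad R(w,u)=\frac{h(w)-J(w,u)}{\omega(w)}\in[0,1].$$

**Order preservation.** We relax Property 1 of Xu and Zhu by ignoring small preferences.

**Property 1 (tolerance $\varepsilon$).** *For all regular tasks $w,u,v$,*
$$J(w,u)-J(w,v)>\varepsilon\,\omega(w)\quad\Longrightarrow\quad S(w,u)>S(w,v).$$

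The two encoders $w\mapsto w$ and $w\mapsto x(w)$ achieve tolerance zero. Every similarity achieves tolerance one.

**Price of symmetry.** Let $\varepsilon^*(K)$ be the infimum of the tolerances $\varepsilon\ge0$ achieved by real functions with $S(w,u)=S(u,w)$. By Lemma 1 in Appendix B.1, the infimum is the same over single encoders $S(w,u)=\langle f(w),f(u)\rangle$ of unrestricted finite dimension.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## 3. Overview

Two observations lead to the results.

**Insight 1.** Symmetry is obstructed by cycles. A *preference cycle of gap $g>0$* is a cyclic sequence of regular tasks with
$$J(w_i,w_{i+1})-J(w_i,w_{i-1})\ge g\,\omega(w_i)\quad\text{for all }i.$$
A symmetric similarity of tolerance below $g$ would make $S(w_i,w_{i+1})$ increase all the way around the cycle. For example, the bandit rewards $(1,0.9,0)$, $(0,1,0.9)$ and $(0.9,0,1)$ form a cycle of gap $0.9$.

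**Insight 2.** If $K$ is the unit ball, then $x(w)=w$ for unit $w$, and $J$ is the cosine. We measure the departure from this case in three ways.

- The *regret asymmetry* is $\alpha(K)=\sup_{w,u}|R(w,u)-R(u,w)|$.
- The *global defect* $\Delta(K)$ is the infimum of $\kappa$ such that some invertible affine image of $K$ satisfies $|x(w)-w|\le\kappa$ for all regular unit $w$.
- The *planar defect* is $\delta(K)=\sup_{\dim V=2}\Delta(K_V)$. Here $K_V$ is the orthogonal projection of $K$ onto $V$, which describes the tasks in $V$.

These quantities and $\varepsilon^*$ are affine invariants with values in $[0,1]$.

Small regret asymmetry easily gives a good symmetric similarity. The converse is the difficulty. Property 1 constrains only orders, so each task may distort its returns in its own discontinuous way. We first classify the environments without cycles. We then prove a linear stability estimate for three features and apply it to projections.

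## 4. Environments of Price Zero

**Theorem 1.** *Let $n\ge2$. Then $\varepsilon^*(K)=0$ if and only if $K$ is an ellipsoid. Every other convex body has a preference cycle.*

The proof is in Appendix B.2. For $n=2$, a sequence in which each task is indifferent between its two neighbors is an orbit of the symplectic billiard. Unless $K$ is an ellipse, some such orbit can be deformed into a cycle.

## 5. The Price of Symmetry

Define the *range similarity*
$$S_\omega(w,u)=-\,\omega\!\left(\frac{w}{\omega(w)}-\frac{u}{\omega(u)}\right),$$
and let $\varepsilon_\omega(K)$ be its least tolerance. It can be computed from six optimal returns.

**Theorem 2.** *For every $n\ge3$ and every convex body $K\subset\mathbb R^n$, the four quantities*
$$\varepsilon^*(K),\qquad\alpha(K),\qquad\delta(K),\qquad\varepsilon_\omega(K)$$
*are within absolute constant factors of one another.*

The proof is in Appendices B.3 and B.4. Thus one pair of tasks whose normalized regrets differ by $a$ forces every single encoder to miss a preference of normalized size at least $ca$. Moreover, no learned symmetric similarity improves on $S_\omega$ by more than a constant factor.

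**Corollary 1.** *Let $n\ge3$ and $m\ge n+1$. If $K$ is a polytope with at most $m$ vertices, then $\varepsilon^*(K)\ge c\,m^{-1/(n-1)}$. Some such polytope has $\varepsilon^*(K)\le C\,m^{-1/(n-1)}$.*

A finite MDP therefore admits a single encoder of tolerance $\varepsilon$ only if it has at least $(c/\varepsilon)^{n-1}$ distinct optimal policies.

The hypothesis $n\ge3$ in Theorem 2 is necessary.

**Proposition 1.** *There are planar convex bodies with $\alpha(K)>0$ for which $\varepsilon^*(K)/\alpha(K)$ is arbitrarily small.*

The corollary and the proposition are proved in Appendices B.4 and B.6.

## 6. Linear Encoders

Let $\varepsilon_{\rm lin}(K)$ be the infimum of the tolerances of $S(w,u)=\cos\angle(Mw,Mu)$ over injective linear maps $M$.

**Theorem 3.** *For $n\ge3$,*
$$c\,\Delta(K)\le\varepsilon_{\rm lin}(K)\le2\Delta(K)\le C\,\varepsilon^*(K)\log n.$$
*For every $n\ge55$, some $\ell_p^n$ ball has $\varepsilon_{\rm lin}(K)\ge c$, while a nonlinear encoder into $\mathbb R^n$ achieves tolerance $4/\log n$.*

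The proof is in Appendix B.5. By Theorem 1, a linear encoder is exact whenever any single encoder is exact. For approximate order preservation, nonlinearity can gain a factor of order $\log n$, and no more.

## 7. Conclusion

With at least three reward features, the cost of a single encoder is the asymmetry of normalized regret, up to an absolute constant. This constant comes from a compactness argument and is not explicit. The results concern the worst comparison over all reward directions under shared dynamics. Restricted task families and average error are not treated.

## References

Albers, P. and Tabachnikov, S. Introducing symplectic billiards. *Adv. Math.*, 333, 2018.

Baracco, L. and Bernardi, O. Totally integrable symplectic billiards are ellipses. arXiv:2305.19701, 2023.

Baron, J. D. and Darling, R. W. R. K-nearest neighbor approximation via the friend-of-a-friend principle. arXiv:1908.07645, 2020.

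Barreto, A., et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

Bialy, M. Convex billiards and a theorem by E. Hopf. *Math. Z.*, 214, 1993.

Figiel, T., Lindenstrauss, J., and Milman, V. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 139, 1977.

Friedman, D. Effective scoring rules for probabilistic forecasts. *Management Sci.*, 29, 1983.

Gleason, A. M. Measures on the closed subspaces of a Hilbert space. *J. Math. Mech.*, 6, 1957.

Gleave, A., et al. Quantifying differences in reward functions. *ICLR*, 2021.

James, R. C. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.*, 53, 1947.

Kalton, N. J. and Peck, N. T. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.*, 255, 1979.

Kwapień, S. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.*, 44, 1972.

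Lafforgue, V. Un renforcement de la propriété (T). *Duke Math. J.*, 143, 2008.

Nau, R. F. Should scoring rules be "effective"? *Management Sci.*, 31, 1985.

Skalse, J., et al. STARC: A general framework for quantifying differences between reward functions. *ICLR*, 2024.

Szegő, G. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

Xu, S. and Zhu, M. Meta-reinforcement learning with adaptation from human feedback via preference-order-preserving task embedding. *ICML*, 2025.

## A. Related works

**Task and reward similarity.** Our task model is that of successor features (Barreto et al., 2017). Gleave et al. (2021) and Skalse et al. (2024) bound regret by distances between normalized rewards. The distance $-S_\omega$ is of the STARC type introduced in the latter paper. Our contribution is its optimality for order preservation among all symmetric similarities. We know of no earlier quantitative characterization of that optimum.

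**Rankings induced by metrics.** Baron and Darling (2020) characterize finite metric ranking systems by acyclicity, and Lemma 1 adds a tolerance to their criterion. Friedman (1983) studied scoring rules that order forecasts by a metric. Nau (1985) identified a transitivity obstruction to this property.

**Characterizations of ellipsoids.** The closest result to Theorem 1 is that of Baracco and Bernardi (2023). They show that a smooth, positively curved table with a totally integrable symplectic billiard (Albers & Tabachnikov, 2018) is an ellipse. The affine normalization and the integrated second variation in Appendix B.2 are theirs, following Bialy (1993). We remove the regularity assumptions and extract a finite cycle. A classical relative is the theorem of Blaschke and James that symmetric Birkhoff orthogonality forces a Euclidean norm in dimension at least three (James, 1947). Both results concern exact conditions.

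**Analytic tools.** The norm continuity of circular averages appears in Lafforgue (2008). The halving argument in Appendix B.5 follows Figiel et al. (1977). The nonlinear encoder there is the Mazur map, and its estimate is of the kind used by Kalton and Peck (1979).

## B. Analysis and Proof

### B.1. Preference cycles

We use two standard facts.

**(F1)** If $K_j\to K$ in Hausdorff distance and $w_j\to w$, then limit points of maximizers of $w_j$ on $K_j$ maximize $w$ on $K$.

**(F2)** If $|x(w)-w|\le\kappa$ for all regular unit $w$, then the same bound holds for every maximizer of every unit $w$. Indeed, subgradients of $h$ are convex combinations of limits of gradients. It follows that $|h(w)-1|\le\kappa$ for unit $w$, and that $\Delta$ does not increase under projection.

**Lemma 1.** *The price $\varepsilon^*(K)$ is the supremum of the gaps of preference cycles, or zero if there are none. Every tolerance $\varepsilon>\varepsilon^*(K)$ is achieved by $\langle f(w),f(u)\rangle$ for a Borel encoder $f$ with finitely many values. Moreover, $\varepsilon^*(K_V)\le\varepsilon^*(K)$ for every subspace $V$, and $\varepsilon^*$ is lower semicontinuous on convex bodies.*

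*Proof.* Let $g^*$ be the supremum. Insight 1 gives $g^*\le\varepsilon^*$.

Fix $\varepsilon>g>g^*$. Partition the regular unit tasks into finitely many Borel cells on which $(w,x(w))$ varies little, and choose a representative of each. For small enough cells, passing to representatives changes $R$ by less than $(\varepsilon-g)/2$.

On unordered pairs of distinct representatives, draw an arrow $\{w,u\}\to\{w,v\}$, with pivot $w$, when $R(w,v)-R(w,u)>g$. Consecutive arrows with the same pivot compose. In a shortest directed cycle, consecutive pivots would therefore differ, and in reverse order they would form a preference cycle of gap $g$. Hence the graph is acyclic.

Choose a symmetric matrix $B$ with zero diagonal whose entries decrease strictly along arrows. For small $t>0$, the matrix $I+tB$ is the Gram matrix of distinct unit vectors. These vectors define an encoder of tolerance $\varepsilon$. Comparisons involving the diagonal are correct because $R(w,w)=0$.

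Finally, by (F1), a cycle for a projection or a limit body can be approximated by regular tasks of the original bodies, with arbitrarily small loss in gap. ∎

### B.2. Proof of Theorem 1

Ellipsoids have price zero by Insight 2. For the converse, first let $K$ be planar and not an ellipse.

Replace $K$ by an area-preserving linear image of least perimeter. Write $A$ for its area and $L$ for its perimeter. The isoperimetric inequality gives $L^2>4\pi A$.

Let $p(s)$, $s\in\mathbb R$, traverse the boundary counterclockwise by arc length. Its right tangent is $\tau(s)=(\cos\theta(s),\sin\theta(s))$, where $\theta$ is nondecreasing and right-continuous, and $\theta(s+L)=\theta(s)+2\pi$. Let $\nu(s)$ be the corresponding outer normal. Stationarity of the perimeter gives $\int_0^Le^{2i\theta}\,ds=0$, and hence
$$\int_0^L\!\!\int_0^L\sin^2(\theta(t)-\theta(s))\,ds\,dt=L^2/2.\tag{1}$$

**Step 1: the indifference map.** Put $P=\{(s,t):0<\theta(t)-\theta(s)<\pi\}$. Let $m(s,t)=\sin(\theta(t)-\theta(s))$ on $P$, and $m=0$ elsewhere. Define
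$$F(s,t)=\int_{-\infty}^t m(s,t')\,dt',\qquad B(s,t)=\int_s^\infty m(s',t)\,ds',$$
$$\Lambda(s,t)=\int_s^\infty F(s',t)\,ds'=\int_{-\infty}^tB(s,t')\,dt'.$$
On $P$, the first two functions are regrets:
$$F(s,t)=\langle\nu(s),p(s)-p(t)\rangle,\qquad B(s,t)=\langle\nu(t),p(t)-p(s)\rangle.\tag{2}$$
Also $F(s,\infty)=B(-\infty,s)=\omega(\nu(s))$.

Set $G(r,s,t)=B(r,s)-F(s,t)$. This is the right derivative in $s$ of $\Lambda(r,s)+\Lambda(s,t)$. It is nonincreasing in $r$ and $t$, and it is a Lipschitz function of $(r,\theta(s),t)$.

Let $\mu=m\,ds\,dt$, a finite measure on $P$ modulo the shift by $(L,L)$. Each of the maps $(s,t)\mapsto(s,F(s,t))$ and $(r,s)\mapsto(s,B(r,s))$ identifies $\mu$, up to null sets, with Lebesgue measure on
$$\{(s,d):s\in\mathbb R/L\mathbb Z,\ 0<d<\omega(\nu(s))\}.$$
Thus $G(r,s,t)=0$ defines an invertible $\mu$-preserving map $(r,s)\mapsto(s,t)$ almost everywhere.

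**Step 2: a displacement that lowers $\Lambda$ on average.** Let $E_k$ consist of the points $s$ where $\theta$ is differentiable and $|\theta(s')-\theta(s)|\le k|s'-s|$ for all $s'$. These sets increase to a set of full measure. Write $\chi=\mathbf 1_{E_k}$ and $s^a=s-a\chi(s)$. Then
$$\Lambda(s^a,t^a)-\Lambda(s,t)=\int_{s^a}^sF(s',t)\,ds'-\int_{t^a}^tB(s,t')\,dt'-\int_{s^a}^s\!\int_{t^a}^t m.$$
By (2), for almost every $(s,t)\in P$ this equals
$$a[\chi(s)F-\chi(t)B]+\frac{a^2}2\big\langle(\chi\theta'\tau)(s)+(\chi\theta'\tau)(t),\,p(t)-p(s)\big\rangle-a^2\chi(s)\chi(t)m+o(a^2).$$
For fixed $k$ the remainder is uniformly $O(a^2)$, so dominated convergence applies.

Integrate against $\mu$. The first term vanishes by invariance. Again by invariance, the second term becomes
$$\frac{a^2}2\int\chi(s)\theta'(s)\langle\tau(s),p(t)-p(r)\rangle\,d\mu,$$
where $r,s,t$ are consecutive points of an orbit. The inner product is the length of the chord of $K$ parallel to $\tau(s)$ at depth $d$. Its integral over $d$ is $A$. Since $\int_0^L\theta'\le2\pi$, the second term is at most $\pi Aa^2$.

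By (1), $\int\chi(s)\chi(t)m\,d\mu\to L^2/4>\pi A$ as $k\to\infty$. We can therefore fix $k$ and $a>0$ with
$$\int[\Lambda(s^a,t^a)-\Lambda(s,t)]\,d\mu<0.$$

**Step 3: a periodic sequence with $G>0$.** The ergodic and recurrence theorems give an orbit $(s_i)_{i\in\mathbb Z}$ with three properties:

- $\theta$ is continuous at every $s_i$;
- every pair $(s_i,s_{i+1})$ lies in $P$ and is recurrent;
- $\sum_{i=0}^M[\Lambda(s_i^a,s_{i+1}^a)-\Lambda(s_i,s_{i+1})]\to-\infty$.

Minimize
$$\sum_{i=0}^M\Lambda(y_i,y_{i+1})-\beta\sum_{i=1}^My_i$$
over $y_i\in[s_i-a,s_i]$ for $1\le i\le M$, with $y_i=s_i$ otherwise. Since $\Lambda$ is Lipschitz, fixing the two endpoints costs only a bounded amount. For large $M$ and then small $\beta>0$, a minimizer $y$ therefore differs from $s$.

Write $G_i=G(y_{i-1},y_i,y_{i+1})$. If $y_i<s_i$, minimality gives $G_i\ge\beta$. If $y_i=s_i$, monotonicity gives $G_i\ge0$. This is strict if a neighbor has been lowered, because $m>0$ near each pair of the orbit. Reindex so that $y_1$ is the first lowered point. Then $G_0,G_1>0$.

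By recurrence, choose $N$ well beyond all lowered points, and an integer $q$, such that $(s_{N-1}-qL,s_N-qL)$ is very close to $(s_{-1},s_0)$. Keep $y_1,\dots,y_N$ and extend by $y_{i+N}=y_i+qL$. By continuity, $G_1,G_N>0$. The values $G_2,\dots,G_{N-1}$ are unchanged.

Now process $i=2,\dots,N-1$ in order. If $G_i=0$, then $y_{i-1}=s_{i-1}$ and $y_i=s_i$. Lower $y_{i-1}$ and its periodic copies slightly. This makes $G_i$ positive, keeps $G_{i-1}$ positive by continuity, and does not decrease $G_{i-2}$. At the end, every $G_i$ is positive.

**Step 4: regular tasks.** Replace each $y_i$ by the least $s$ with $\theta(s)=\theta(y_i)$. No $G_i$ decreases. For all $i$ we have $B(y_{i-1},y_i)>0$ and $F(y_i,y_{i+1})<\omega(\nu(y_i))$, which forces every consecutive pair into $P$. Hence (2) gives
$$\langle\nu(y_i),\,p(y_{i+1})-p(y_{i-1})\rangle=G_i>0.$$
Regular tasks approaching $\nu(y_i)$ from the clockwise side have maximizers approaching $p(y_i)$. Sufficiently close ones form a preference cycle.

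**Higher dimensions.** If $\varepsilon^*(K)=0$, every planar projection is an ellipse, by Lemma 1 and the planar case. Thus $\omega$ satisfies the parallelogram law, and $h(w)-h(-w)$ is additive. So $h$ is a Euclidean norm plus a linear function, and $K$ is an ellipsoid. Lemma 1 supplies a cycle for every other body. ∎

### B.3. Linear stability for three features

**Lemma 2.** *Every convex body $K\subset\mathbb R^3$ satisfies $\Delta(K)\le C\varepsilon^*(K)$.*

*Proof.* Otherwise there are bodies with $\Delta(K_j)>0$ and $\varepsilon^*(K_j)/\Delta(K_j)\to0$. Put them in John position and pass to a convergent subsequence. By Lemma 1 and Theorem 1, the limit is an ellipsoid. Hence $\Delta(K_j)\to0$ by (F1).

We suppress $j$, take all limits as $j\to\infty$, and use unit tasks. Put $r=2\Delta(K_j)$ and choose coordinates in which
$$x(w)=w+r\xi(w),\qquad|\xi|\le1.$$
Here $\xi=\nabla\eta$ for the $1$-homogeneous, $1$-Lipschitz function $\eta=(h-|\cdot|)/r$. Lemma 1 provides a finite-valued encoder whose similarity $S$ respects every return gap larger than some $e=o(r)$. We may assume $e\le r$.

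**Step 1: thresholds.** Choose regular $w_0,u_0$ with $|\langle w_0,u_0\rangle|\le r$. Write $w\sim u$ if $S(w,u)\ge S(w_0,u_0)$. This relation is symmetric. Define
$$k(w)=r^{-1}\inf_{u\sim w}J(w,u),\qquad a(w,u)=\langle w,\xi(u)\rangle-k(w).$$
The function $k$ is Borel, being an infimum of linear functions on each cell of the encoder.

If $J(w,u)>rk(w)+e$, then $w\sim u$, and so $J(u,w)\ge rk(u)$. With $z=\langle w,u\rangle/r$, this reads
$$z+a(w,u)>e/r\quad\Longrightarrow\quad z+a(u,w)\ge0.\tag{3}$$

We claim that $|k|\le19$. The infimum defining $rk(w_0)$ lies between $J(w_0,u_0)-e$ and $J(w_0,u_0)$, so $|k(w_0)|\le3$. By (3), $z>k(w)+2$ implies $k(u)\le z+1$. Consequently:

- if $k(w)\le b$ and $b+2<z<b+3$, then $k(u)\le b+4$;
- if $k(u)\ge-b$ and $-b-2<z<-b-1$, then $k(w)\ge-b-4$.

For small $r$, every regular task is reached from $w_0$ in four steps through regular tasks, with the values of $z$ in any four fixed open intervals. To see this, choose a middle task roughly perpendicular to both ends and insert one task in each half. Four applications of either implication prove the claim.

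**Step 2: from orders to a linear equation.** Let $T_tf(u)$ be the mean of $f$ over the circle $\langle w,u\rangle=t$. On spherical harmonics of degree $l$, the operator $T_t$ acts by the Legendre polynomial $P_l(t)$. For $l\ge1$ and $|t|\le1/2$, we have $|P_l(t)|\le Cl^{-1/2}$ (Szegő, 1975, Theorem 7.3.3). Thus $T_0$ is compact on $L^2$, and $\|T_t-T_0\|\to0$ as $t\to0$.

Let $\sigma_t$ be the uniform law of pairs with inner product $t$. For Borel sets $U,W$,
$$|\sigma_t(W\times U)-\sigma_0(W\times U)|\le\|T_t-T_0\|.$$

Fix $\beta>0$. Partition the regular tasks into Borel cells on which each of $w,\xi,k$ varies by at most $\beta$. Their number can be bounded independently of $j$. On a product of two cells, $a$ varies by at most $3\beta$.

Suppose a product $W\times U$ contains a pair with $a(w,u)-a(u,w)>8\beta$. Let $-z$ be the mean of these two values, so that $|z|\le20$. Throughout the product,
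$$z+a(w,u)>\beta,\qquad z+a(u,w)<-\beta.$$
Once $e/r<\beta$, (3) gives $\sigma_{rz}(W\times U)=0$. Hence $\sigma_0(W\times U)\le\sup_{|t|\le20r}\|T_t-T_0\|\to0$.

Sum over products and exchange the two variables. Since $\beta$ is arbitrary and $a$ is bounded,
$$\langle w,\xi(u)\rangle+k(u)-\langle u,\xi(w)\rangle-k(w)\longrightarrow0\quad\text{in }L^2(\sigma_0).\tag{4}$$

**Step 3: strong convergence.** Average (4) over $w\perp u$, first as written and then after multiplying by $w$. Using $\langle u,\xi(u)\rangle=\eta(u)$, we obtain, in $L^2$,
$$k(u)=T_0k(u)+\langle u,T_0\xi(u)\rangle+o(1),$$
$$\tfrac12\big(\xi(u)-\eta(u)u\big)=T_0(kw)(u)+T_0(w\xi^{\top})(u)\,u+o(1).$$
By compactness of $T_0$ and the Arzelà–Ascoli theorem, along a subsequence $\eta\to\eta_\infty$ uniformly on the sphere and $(\xi,k)\to(\nabla\eta_\infty,k_\infty)$ in $L^2$. For the limit, the expression in (4) vanishes almost everywhere.

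**Step 4: the solutions.** We show that, for a vector $b$ and a symmetric matrix $Q$,
$$\eta_\infty(w)=\langle b,w\rangle+\frac{\langle w,Qw\rangle}{|w|},\qquad k_\infty(w)=\langle b,w\rangle+\text{const}.\tag{5}$$
The limiting equation is linear and rotation invariant, and (5) describes a finite-dimensional space. By mollifying over rotations, it suffices to treat smooth solutions $(\eta,k)$.

Use subscripts $+$ and $-$ for even and odd parts. Separating parities in $u$ and $w$ gives, for $u\perp w$,
$$k_+(u)=k_+(w),\qquad k_-(u)=\langle u,\nabla\eta_-(w)\rangle,\qquad\langle w,\nabla\eta_+(u)\rangle=\langle u,\nabla\eta_+(w)\rangle.$$

The first identity makes $k_+$ constant.

By the second, the homogeneous extension of $k_-$ is linear on every plane, so $k_-=\langle b,\cdot\rangle$. Then $\eta_--\langle b,\cdot\rangle$ is odd and has zero tangential derivative, so it vanishes.

By the third, $\eta_+(u)+\eta_+(w)$ is unchanged when $(u,w)$ rotates in its own plane. The sum of $\eta_+$ over an orthonormal basis is therefore independent of the basis. A continuous function on the two-sphere with this property is a quadratic form (Gleason, 1957). This proves (5).

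**Step 5: uniform convergence.** Put
$$\tilde\xi=\xi-\nabla\eta_\infty,\qquad\tilde k=k-k_\infty,\qquad d=|\tilde\xi|+|\tilde k|.$$
Then $d\to0$ in measure, and the radial part $\langle u,\tilde\xi(u)\rangle=\eta(u)-\eta_\infty(u)$ tends to zero uniformly.

Define $a_\infty$ from the limit functions. It is smooth, and symmetric on orthogonal pairs. Choose a constant $H>\sup|a_\infty|+\sup_{j}\sup d$, and consider the band $Z_u=\{w:|\langle w,u\rangle|\le Hr\}$. A uniform point of this band is
$$w=\sqrt{1-r^2z^2}\,v+rzu,$$
where the unit vector $v\perp u$ and $z\in[-H,H]$ are independent and uniform. With errors at most $d(w)+O(r)$,
$$z+a(w,u)\approx z+a_\infty(v,u)+\langle v,\tilde\xi(u)\rangle,$$
$$z+a(u,w)\approx z+a_\infty(v,u)-\tilde k(u).$$

Fix $\beta>0$, let $j$ be large, and suppose $d(u)\ge\beta$. For at least a third of the directions $v$, we have $|\langle v,\tilde\xi(u)\rangle+\tilde k(u)|\ge\beta/3$. The two right-hand sides then vanish at values of $z\in[-H,H]$ that are at least $\beta/3$ apart. In the middle third between these values, they have opposite signs and magnitude at least $\beta/9$.

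For regular such $w$, (3), applied in one of the two orders, forces $d(w)\ge\beta/10$. Thus $d\ge\beta/10$ on a fraction at least $\beta/(54H)$ of $Z_u$.

Apply this twice. Choose $w$ uniformly in $Z_u$, and then $y$ uniformly in $Z_w$. The probability that $d(y)\ge\beta/100$ is bounded below independently of $j$. With normalized areas, the density of $y$ is
$$\frac{|Z_u\cap Z_y|}{|Z_u|^2}\le\frac C{\sin\angle(u,y)},$$
because two bands of half-width $Hr$ meet in area $O((Hr)^2/\sin\angle(u,y))$. This bound is integrable on the sphere. So the area of $\{d\ge\beta/100\}$ is bounded below, which is impossible for large $j$. Hence $\sup d\to0$.

**Step 6: the contradiction.** The ellipsoid $rb+(I+rQ)\{y:|y|\le1\}$ has maximizer
$$w+r\nabla\eta_\infty(w)+O(r^2).$$
By Step 5, this differs from $x(w)$ by $o(r)$, uniformly over regular tasks. Mapping the ellipsoid to the unit ball gives $\Delta(K_j)=o(r)$. This contradicts $r=2\Delta(K_j)$. ∎

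### B.4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Place any plane $V$ in a three-dimensional subspace $W$. By (F2) and Lemmas 1 and 2,
$$\Delta(K_V)\le\Delta(K_W)\le C\varepsilon^*(K_W)\le C\varepsilon^*(K).$$
Hence $\delta\le C\varepsilon^*$.

Next we show that $\alpha,\varepsilon_\omega\le C\delta$. Since both are at most one, we may take $\delta<\kappa\le1/10$. Two regular tasks $w,u$ lie in a plane $V$. Both $R$ and $S_\omega$ can be computed in $K_V$, and both are affine invariant.

Normalize $K_V$ as in the definition of $\Delta$, and take $|w|=|u|=1$. By (F2),
$$h(w)=1+O(\kappa),\qquad J(w,u)=\langle w,u\rangle+O(\kappa),\qquad\omega(y)=2|y|(1+O(\kappa))\quad(y\in V).$$
Therefore $R(w,u)=\frac14|w-u|^2+O(\kappa)$ and $-S_\omega(w,u)=|w-u|+O(\kappa)$. It follows that
$$R(w,u)=\tfrac14S_\omega(w,u)^2+O(\kappa).$$
Since $S_\omega$ is symmetric and nonpositive, $\alpha,\varepsilon_\omega\le C\kappa$.

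Finally, $\varepsilon^*\le\varepsilon_\omega$ by definition. Also $\varepsilon^*\le\alpha$, because the similarity $-R(w,u)-R(u,w)$ has tolerance $\alpha$. ∎

*Proof of Corollary 1.* We may again take $\delta<\kappa\le1/10$. Suppose regular tasks with $\omega(u)=\omega(v)=1$ share a maximizer. In a normalized plane containing them, their directions differ by at most $2\kappa$. So $\omega(u-v)\le t$ with $t=C\kappa$.

The unit sphere of the norm $\omega$ is thus covered by $m$ balls of radius $t$. The shell $\{1\le\omega\le1+t\}$ is then covered by $m$ balls of radius $2t$. Comparing volumes gives $m(2t)^n\ge nt\ge2t$, so $2t\ge m^{-1/(n-1)}$. Theorem 2 gives the lower bound.

For the upper bound, let $0<t<1$ and take a $t$-net of the Euclidean sphere with at most $(C/t)^{n-1}$ points. On its convex hull, $x(w)$ is the nearest net point. Cosine similarity therefore has tolerance $O(t)$. Choose $t=Cm^{-1/(n-1)}$. If this is at least one, the bound is trivial. ∎

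### B.5. Proof of Theorem 3

**The bound $\varepsilon_{\rm lin}\le2\Delta$.** If $|x(w)-w|\le\kappa\le1/2$, then cosine similarity has tolerance $\kappa/(1-\kappa)\le2\kappa$. For larger $\kappa$, use tolerance one. An affine change of $K$ corresponds to a linear change of tasks.

**The bound $\Delta\le C\varepsilon_{\rm lin}$.** Choose coordinates in which the ordinary cosine has tolerance $\varepsilon$ and $K$ has diameter $2$. Let $u\ne v$ be regular unit tasks. By density of regular tasks, every unit $w$ with $\langle w,u-v\rangle\le0$ satisfies $\langle w,x(u)-x(v)\rangle\le2\varepsilon$. Thus
$$\operatorname{dist}\big(x(u)-x(v),\ \mathbb R(u-v)\big)\le2\varepsilon.\tag{6}$$
Extend $x$ to all unit vectors by choosing limit points. Then (6) persists.

Taking $v=-u$ gives $x(\pm u)=c_u\pm\lambda_uu+O(\varepsilon)$, where $c_u$ is the midpoint and $\lambda_u=\omega(u)/2$. For $u\perp v$ and signs $s,t$, apply (6) to $su,tv$ and take the inner product with $su+tv$:
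$$s\langle c_u-c_v,u\rangle+t\langle c_u-c_v,v\rangle+(\lambda_u-\lambda_v)=O(\varepsilon).$$
As the signs are arbitrary, all three terms are $O(\varepsilon)$. By (6), so is the component of $c_u-c_v$ orthogonal to $u$ and $v$.

Any two directions have a common perpendicular. Hence $c_u$ and $\lambda_u$ are constant up to $O(\varepsilon)$. Since $\max_u\lambda_u=1$, we obtain $\Delta=O(\varepsilon)$.

**The bound $\Delta\le C\delta\log n$.** Take $\kappa>\delta$. We may assume that $\kappa\log n$ is small. Put $\|w\|=\omega(w)/2$ and $\ell(w)=(h(w)-h(-w))/2$. Applying (F2) in each plane gives
$$\|w+u\|^2+\|w-u\|^2=2(1+O(\kappa))(\|w\|^2+\|u\|^2),$$
$$|\ell(w+u)-\ell(w)-\ell(u)|\le C\kappa(\|w\|+\|u\|).$$
Split a sum repeatedly into halves. For at most $n^2$ vectors and independent standard Gaussians $g_i$, this yields
$$\mathbb E\Big\|\sum g_iw_i\Big\|^2=(1+O(\kappa\log n))\sum\|w_i\|^2,\tag{7}$$
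$$\Big|\ell\Big(\sum w_i\Big)-\sum\ell(w_i)\Big|\le C\kappa\log n\sum\|w_i\|.\tag{8}$$

By Carathéodory's theorem, any family can be replaced by at most $n^2$ vectors with the same $\sum w_iw_i^\top$ and $\sum\|w_i\|^2$. So (7) holds for all finite families. Kwapień's theorem (1972) bounds the Banach–Mazur distance to Euclidean space by the product of the Gaussian type-2 and cotype-2 constants. Hence $\|\cdot\|$ is within a factor $1+O(\kappa\log n)$ of a Euclidean norm.

Since $\ell$ is odd, the minimax theorem gives
$$\inf_b\max_{\|w\|=1}|\ell(w)-\langle b,w\rangle|=\max_\mu\int\ell\,d\mu,$$
where $\mu$ ranges over mean-zero probability measures on this unit sphere. By Carathéodory's theorem, $n+2$ atoms suffice. So (8) bounds the maximum by $C\kappa\log n$.

After an affine change, therefore, $|h(w)-1|\le\kappa'$ on the Euclidean sphere, with $\kappa'=C\kappa\log n$. Given a regular unit $w$, choose a plane $V$ containing $w$ and $x(w)$. The ellipse witnessing $\Delta(K_V)<\kappa$ is within $O(\kappa')$ of the unit disc, so its maximizer is $w+O(\kappa')$. The point $x(w)$ lies within $O(\kappa)$ of that maximizer. Thus $\Delta=O(\kappa\log n)$, and Theorem 2 completes the chain of inequalities.

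**Sharpness.** Let $h=\|\cdot\|_q$ with $1/2-1/q=1/\log n\le1/4$, so that $K$ is the unit ball of the dual norm. Its Banach–Mazur distance from the Euclidean ball is $n^{1/2-1/q}=\mathrm e$. By (F2), $\Delta\ge(\mathrm e-1)/(\mathrm e+1)$, and so $\varepsilon_{\rm lin}\ge c$.

Normalize tasks by $\|w\|_q=1$, so that $\omega(w)=2$. Use the encoder
$$f(w)_i=\operatorname{sgn}(w_i)|w_i|^{q/2}.$$
With $s_i=|w_i|^q$ and $t_i=|u_i|^q$,
$$|J(w,u)-\langle f(w),f(u)\rangle|\le\sum_i\big|s_i^{1/q}t_i^{1-1/q}-s_i^{1/2}t_i^{1/2}\big|.$$
For $\lambda\in[1/4,1/2]$, the derivative of $s^\lambda t^{1-\lambda}$ in $\lambda$ has magnitude at most $2(s+t)$, since $y^{1/4}|\log y|\le2$ on $(0,1]$. The sum is therefore at most $4/\log n$. As $\omega(w)=2$, the encoder has tolerance $4/\log n$. ∎

### B.6. Proof of Proposition 1

Fix a set of $M$ odd primes. Index planar tasks by angle, and put
$$\eta(\theta)=\sum_p\frac{\cos p\theta}{p},\qquad h=1+a\eta.$$
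For small $a>0$, this is the support function of a smooth strictly convex body with $\omega=2$. Write $t=\varphi-\theta$ and $m=(\theta+\varphi)/2$. Then
$$J(\theta,\varphi)=\cos t+a[\eta(\varphi)\cos t-\eta'(\varphi)\sin t].$$

**The asymmetry is large.** At $t=\pi/2$,
$$R(\theta,\varphi)-R(\varphi,\theta)=a\sum_p\sin(pm)\Big[\frac{\sin(p\pi/4)}p-\cos(p\pi/4)\Big].$$
Each bracket has magnitude at least $\sqrt2/3$. Taking the mean square over $m$ gives $\alpha\ge a\sqrt M/3$.

**The price is small.** The expression $\sin t\cot(pt/2)$ is a rational function of $\cos t$. Its poles lie at $\cos(2\pi j/p)$ for $1\le j<p$. These sets of poles are disjoint for different primes, so we can choose disjoint neighborhoods of them.

Let $\chi_p$ be a smooth function with values in $[0,1]$ that vanishes near the poles for $p$ and equals one outside their neighborhood. Define smooth functions by
$$b_p(\cos t)=\chi_p(\cos t)\sin t\cot(pt/2),\qquad k(\theta,y)=-\eta(\theta)y+\sum_pb_p(y)\cos p\theta.$$
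Set $E(\theta,\varphi)=\eta(\varphi)\cos t-\eta'(\varphi)\sin t-k(\theta,\cos t)$. Then
$$E(\theta,\varphi)-E(\varphi,\theta)=2\sum_p(1-\chi_p(\cos t))\sin(pm)\sin t\cos(pt/2).$$
At most one summand is nonzero, so the difference has magnitude at most $2$.

The symmetric similarity
$$S(\theta,\varphi)=\cos t+\tfrac a2[E(\theta,\varphi)+E(\varphi,\theta)]$$
therefore satisfies $|J-S-a\,k(\theta,S)|\le a+O_M(a^2)$. For small $a$, the map $y\mapsto y+a\,k(\theta,y)$ is increasing on $[-2,2]$. Hence $S$ respects every return gap above $2a+O_M(a^2)$, and $\varepsilon^*\le a+O_M(a^2)$.

For sufficiently small $a$, we conclude that $\varepsilon^*/\alpha\le6/\sqrt M$. Since $M$ is arbitrary, the proposition follows. ∎
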